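# MDP Bids Cannot Be Encrypted: An Impossibility Theorem for Monotone Obfuscation

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent whose value for resources comes from a planning problem can bid in an auction by submitting its Markov decision process (MDP). Such a bid discloses the agent's model, so Dolgov and Durfee (2006) proposed submitting a disguised MDP that gives every bundle the same value. We ask whether any efficient disguise can hide everything except these values. We show that none can, unless dense subgraphs are far easier to find than is believed. Under this assumption, for every polynomial-time transformation whose outputs have polynomially bounded effective horizon, there are pairs of MDPs with identical valuations whose disguises can be told apart almost with certainty. A transformation that escaped this would give circuits of size $n^{(\log n)^{1/3+o(1)}}$ for planted clique. The same proof rules out indistinguishability obfuscation of monotone circuits by monotone circuits. Its core is unconditional: we attach a valuation to each graph, such that every $k$-clique yields a small MDP for the valuation, and every small MDP for it yields a dense subgraph in polynomial time.

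## 1. Introduction

Combinatorial auctions need concise bids, because there are exponentially many bundles of resources. Dolgov and Durfee (2006) observed that an agent who uses resources to carry out a plan already has a concise bid, namely its planning problem. In their mechanism each agent submits an MDP in which resources enable actions. The auctioneer then solves a mixed integer program with one binary variable for each agent and resource.

The price of this conciseness is disclosure. An MDP records how the agent operates, which is more than the auctioneer needs to know. Dolgov and Durfee therefore let the agent "encrypt" its MDP by a linear change of variables, which can be chosen to produce another MDP. They argue that the result does not determine the original uniquely, and they leave a careful analysis of the revealed information as a research task.

We study this question for all efficient transformations, linear or not. We allow the auctioneer to learn the value of every bundle, and ask only that the bid hide *which* MDP produced those values. That is, the encryptions of two MDPs with the same valuation should be hard to tell apart. For general circuits this goal is called indistinguishability obfuscation (Barak et al., 2012), and it is achievable under well-studied assumptions (Jain, Lin, & Sahai, 2021).

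Our main result is that *this goal is not achievable when the encrypted bid must itself be an MDP* with polynomially bounded effective horizon. The result rests on a hardness assumption, as it must unless one proves P ≠ NP. Either of the following suffices:

- Densest $k$-subgraph has no nonuniform fixed-parameter constant-factor approximation on graphs that contain a $k$-clique.
- Planted clique has no circuits of size $n^{(\log n)^{1/3+o(1)}}$. The best known exponent is of order $\log n$.

The obstacle is that resources enter an MDP only by enabling actions. Accordingly, the theorem also rules out obfuscating monotone circuits by monotone circuits. In contrast, if resource indicators may enter linear constraints with either sign, general obfuscation gives private bids with no additional integer variables.

Earlier negative results concern particular transformations or stronger goals. Bednarz, Bean, and Roughan (2009) and Laud and Pankova (2013) found flaws in, and attacks on, affine disguises of linear programs. Barak et al. (2012) ruled out black-box obfuscation. Goldwasser and Rothblum (2007) showed that statistically secure obfuscation of 3-CNF formulas would collapse the polynomial hierarchy. They also showed that ordered binary decision diagrams can be obfuscated within their own class. We know of no earlier impossibility result for computationally secure indistinguishability obfuscation with arbitrary monotone circuits as outputs.

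The proof shows that a small bid must contain a solution to a hard search problem. Mazor and Pass (2024) used the conflict between such extraction and obfuscation in the opposite direction, and the underlying two-witness argument is due to Feige and Shamir (1990). In proof complexity, related ideas appear in the work of Alekhnovich and Razborov (2008) and of Arteche, Atserias, de Rezende, and Khaniki (2025). Our extractor is an algorithmic form of the approximation method (Razborov, 1985), with real values as in Pudlák (1997) and robust sunflowers as in Rossman (2014). Two things are new. Our valuation is *exactly the same function* whichever solution is used to implement it. Also, the running time of our extractor has an exponent that does not depend on the size of the solution.

Section 2 describes MDP bids, and Section 3 defines privacy. Section 4 constructs the valuations and states the extraction theorem. Section 5 presents the main result and its positive counterpart, and Section 6 discusses extensions and limits. Proofs are collected in the appendix.

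## 2. Markov Decision Processes as Bids

A *bid* is a tuple $B=\langle\mathcal S,\mathcal A,p,r,\mathcal O,\rho,\alpha,\gamma\rangle$ with rational data, where:

- $\langle\mathcal S,\mathcal A,p,r\rangle$ is a finite MDP with transition probabilities $p(t|s,a)$ and rewards $r(s,a)$.
- $\mathcal O$ is a set of resources, and $\rho(a,o)\in\{0,1\}$ says whether action $a$ requires resource $o$. At least one action requires nothing.
- $\alpha$ is the initial distribution, and $\gamma\in(0,1)$ is the discount factor.

For a bundle $W\subseteq\mathcal O$, the *valuation* $v_B(W)$ is the largest expected discounted reward obtainable with actions whose required resources all lie in $W$. We omit capacity constraints, which the scheme of Dolgov and Durfee reveals unchanged.

The *size* $|B|$ is the encoding length of $B$ plus its effective horizon $\lceil 1/(1-\gamma)\rceil$. For a fixed discount factor, the second term is a constant. Probabilities and rewards are written in binary. Logarithms are to base two.

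We compare bids with a simple model of computation. A *monotone program* is a sequence of gates, the last of which is the output. Each gate is one of the following:

- the indicator of a resource, or a rational constant;
- $\max(g,g')$, $\min(g,g')$, or $\mu g+\mu' g'$, for earlier gates $g,g'$ and rationals $\mu,\mu'\ge0$.

The size of a program is its encoding length. A *monotone circuit* uses only indicators, max (OR), and min (AND).

**Lemma 1** *(a) For any fixed rational $\gamma\in(0,1)$, a monotone circuit can be converted in polynomial time into a bid with discount $\gamma$ whose valuation is the function the circuit computes.*

*(b) A bid $B$ can be converted in time polynomial in $|B|$ into a monotone program that is within $1/10$ of $v_B$ on every bundle.*

**Proof:** See Appendix A.1. □

**Example 1** *A delivery agent earns 1 if it has a truck together with either a forklift or a loading crew. One MDP chooses the loading method first and then needs the truck in each branch. Another treats the truck and the loading method separately. The two MDPs differ, but their valuations agree. The agent can hide which one it has by bidding a canonical MDP built from the list of minimal winning bundles. In general, that list is exponentially long.* □

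## 3. Privacy Model: Valuation-Preserving Encryption

An *encryption* is a randomized algorithm $E$ that takes a bid $B$ and a bound $L\ge|B|$. It runs in time polynomial in $L$ and outputs a bid $E(B,L)$ of size polynomial in $L$, with the same resources and the same valuation. It may change the states, actions, resource requirements, rewards, and discount factor.

We call $E$ *private* if the following holds for every polynomial $q$ and all sufficiently large $L$. For any bids $B_0,B_1$ of size at most $L$ with the same valuation, and any Boolean circuit $C$ of size at most $q(L)$,

$$\big|\Pr[C(E(B_0,L))=1]-\Pr[C(E(B_1,L))=1]\big|\le 1-1/L. \tag{1}$$

Cryptographic definitions require the left side to be negligible. Condition (1) only asks that the attacker occasionally be wrong.

If P = NP, a private encryption exists. Equivalence of bids is in coNP, so the lexicographically first equivalent bid of size at most $L$ could then be found in polynomial time. This is why our result needs an assumption.

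The definition also covers the linear disguise of Dolgov and Durfee. Write the occupation-measure program of a bid as

$$\max\ r^Tx\quad\text{subject to}\quad Ax=\alpha,\quad x\ge0,$$

where $A_{t,(s,a)}=[t=s]-\gamma p(t|s,a)$. Their agent submits $FA\Lambda$, $F\alpha$, and $\Lambda r$, for a secret invertible matrix $F$ and a secret positive diagonal matrix $\Lambda$. The columns keep their labels $(s,a)$ and their resource requirements.

**Lemma 2** *From this submission and any rational $\gamma'\in[\gamma,1)$, one can compute in polynomial time a bid with discount $\gamma'$ and the same valuation.*

**Proof:** See Appendix A.2. □

An attacker can run this conversion first. Our results therefore apply to any encryption followed by a linear disguise.

## 4. Preferences That Expose Their Implementation

Fix an integer $D\ge250$, and let $N$ be sufficiently large in terms of $D$. Call $k$ *admissible* if

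$$2D\le k\le\sqrt{\log N/\log\log N}.$$

A *cluster* in a graph is a nonempty set of at most $Dk$ vertices whose induced subgraph has average degree at least $k/(2D)$. Thus a cluster is a constant-factor approximation of a $k$-clique.

We use the parameters

$$d=\lceil k/D\rceil,\qquad m=\lceil N^{D/k^2}\rceil,\qquad \ell=\lfloor k^2/100\rfloor.$$

We have $2\le d\le 2k/D$, $m\le2N^{D/k^2}$, and $\ell\ge k^2/125$. Together with admissibility, these give

$$m\ge(\log N)^D,\qquad m^{2k}\le m^{dk}\le N^3,\qquad m^{\ell/2}\ge N^{D/250}. \tag{2}$$

### 4.1 The Valuation of a Graph

Let $G$ be a $k$-partite graph on the vertices $1,\dots,N$, given with its partition. Let $P$ be the set of unordered pairs from $[k]$, and fix a subset $P_0\subset P$ of size $d$.

There is a *register* $x(u,e)$ for every $u\in\{0,\dots,N\}$ and $e\in P$. Registers take values in $[m]$. Those with first index $u$ form *row* $u$. The *seed* of a vertex $u\ge1$ consists of the $d$ registers $x(u,e)$ with $e\in P_0$.

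A *rule* has one register as its *head* and several others as its *premises*. There are two kinds:

- **Relay rules.** For each $u\ge1$ and $e\in P$, there is a rule with head $x(u,e)$. Its premises are all $x(u-1,e')$ with $e'\cap e\neq\varnothing$.
- **Edge rules.** For each edge $uv$ of $G$, joining parts $i$ and $j$, there is a rule with head $x(0,\{i,j\})$. Its premises are the seeds of $u$ and $v$.

A *resource* is a rule together with values for its premises and its head. One may think of it as a tool that turns the given inputs into the given output. There are at most $N^2$ rules, each involving at most $2k$ registers. By (2), there are at most $N^5$ resources.

A *setting* $z$ gives a value to every register. Its bundle $W_z$ contains, for each rule, the one resource that agrees with $z$. A bundle is *flexible* if it contains two resources that have the same rule and premise values but different head values. Define

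$$f_G(W)=\begin{cases}1&\text{if $W$ is flexible, or $W\supseteq W_z$ for some setting $z$,}\\0&\text{otherwise.}\end{cases} \tag{3}$$

This function is nondecreasing, and its definition mentions no clique.

### 4.2 Every Clique Gives a Small Bid

**Theorem 1** *Fix a rational discount factor. There is a constant $c_0$, independent of $D$ and $k$, with the following property. Given $G$ and a $k$-clique $K$ of $G$, one can construct in time $N^{c_0}$ a monotone circuit and a bid $B(G,K)$ that compute $f_G$ exactly. Both have size at most $N^{c_0}$.*

**Proof:** See Appendix A.3. □

In a bundle that is not flexible, the premises of a rule determine its head. The seeds of a clique therefore determine row 0, and row 0 determines everything else. So it is enough to try the at most $N^3$ values of these seeds. Without a clique, one could instead try all values of row 0, but there are about $N^{D/2}$ of them.

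### 4.3 Every Small Bid Gives a Cluster

**Theorem 2** *For every constant $c$ there are a constant $D$ and a deterministic algorithm with the following property. Let $N$ be sufficiently large, let $k$ be admissible, and let $G$ be a $k$-partite graph on $N$ vertices with more than $\binom k2$ edges. Suppose the algorithm receives $G$ and any bid or monotone program of size at most $N^c$ that is within $1/3$ of $f_G$ on every bundle. Then it outputs a cluster of $G$. It runs in time polynomial in $N$, with a degree that depends only on $c$.*

**Proof:** See Appendix A.4. □

The theorem is unconditional, and it makes no assumption about how the bid was produced. An encryption of $B(G,K)$ must therefore either expose a cluster that the agent already knew, or contain a new one.

## 5. Limits of Information Privacy

We now apply the two theorems to the disjoint union of two graphs. A clique on either side gives a bid for the same valuation. A private encryption must sometimes turn a clique on one side into a cluster on the other.

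### 5.1 MDP Bids Cannot Be Private

**Theorem 3** *Suppose that a private encryption of bids exists. Then there are constants $D$ and $b$ such that, for all sufficiently large $N$ and every admissible $k$, a circuit of size $N^b$ finds a cluster in every $N$-vertex graph that contains a $k$-clique.*

*The same conclusion holds if some randomized polynomial-time algorithm maps monotone circuits to equivalent monotone circuits and satisfies (1).*

**Proof:** See Appendix A.5. □

The exponent $b$ does not depend on $k$, and the conclusion holds in the worst case. It has the following consequences.

**Corollary 1** *Under either hypothesis of Theorem 3, all of the following hold.*

1. *There are constants $\epsilon>0$ and $b'$ such that, for every fixed $k$, circuits of size $O(N^{b'})$ find $k$ vertices spanning at least $\epsilon\binom k2$ edges in every graph that contains a $k$-clique.*
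2. *Let $p=2^{-(\log N)^{0.6}}$. Polynomial-size circuits distinguish $G(N,p)$, with advantage $1-o(1)$, from the same graph with a planted clique of size at least $\sqrt{\log N}$.*
3. *Fix $\beta\in(0,1/2)$. Circuits of size $n^{O((\log n)^{1/3}\log\log n)}$ distinguish $G(n,1/2)$, with advantage $1-o(1)$, from the same graph with a planted clique of size $\lceil n^\beta\rceil$.*

**Proof:** See Appendix A.6. □

If any one of these statements is false, private encryption is impossible. Evidence against the first is given by Chalermsook et al. (2020) and by Manurangsi, Rubinstein, and Schramm (2021). The latter authors also put forward the hypothesis that planted clique requires time $n^{\Omega(\log n)}$, far above the bound in the third statement.

### 5.2 Private Bids Outside the MDP Format

The next statement is a routine application of general obfuscation. We include it to show where the difficulty lies. Let $\delta(o)$ be the binary variable indicating that the agent receives resource $o$.

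**Observation 1** *Suppose that indistinguishability obfuscation exists for Boolean circuits. Then a bid $B$ of size at most $L$ can be converted, in time polynomial in $L$, into linear constraints on $\delta$ and on continuous variables. When $\delta$ is the indicator vector of $W$, the constraints are feasible and force a designated variable to equal $v_B(W)$. Bids with the same valuation give computationally indistinguishable constraints.*

**Proof:** See Appendix A.7. □

The auctioneer can use these constraints in place of the agent's flow constraints. The allocation problem and the Vickrey-Clarke-Groves payments stay the same, and there is still one binary variable for each agent and resource. What is lost is that the form of the bid no longer shows that extra resources cannot hurt.

## 6. Generalizations, Extensions, and Conclusions

The proof of Theorem 3 uses the encryption only on valuations with values 0 and 1, and it tolerates an error of $1/3$ on every bundle. Adding bounded noise to the values therefore does not help. The proof also applies to any output language that can be converted efficiently into monotone programs. Examples are ReLU networks with nonnegative weights, and turn-based stochastic games of polynomial horizon in which resources enable the agent's actions.

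The same construction shows that bids are hard to compress. Suppose a polynomial-time algorithm turned every bid into an equivalent one of size at most $\mathrm{OPT}^c$, where OPT is the smallest possible size. Trying all values of row 0 gives a bid for $f_G$ of size $N^{O(D)}$, without knowledge of a clique. If $G$ has a $k$-clique, the compressed bid has size at most $N^{c_0c}$, and Theorem 2 extracts a cluster from it. So the conclusion of Theorem 3 would follow again.

Our results have three limits. First, they concern schemes that must work for all bids, and particular classes of MDPs may still admit private encryption. Second, they do not cover outputs whose discount factor is superpolynomially close to 1, or arbitrary linear programs whose variables are switched on by resources. Third, we do not know whether the hardness assumption can be weakened to NP ⊄ P/poly.

To summarize, a linear disguise can keep the auctioneer from determining an agent's MDP uniquely, which is the standard Dolgov and Durfee set. Under the stated assumptions, no efficient rewriting of an MDP as another MDP of polynomial size hides all but its valuation. An agent who needs that guarantee in general must use a different form of bid.

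## Appendix A. Proofs

### A.1 Proof of Lemma 1

(a) Insert gates $\max(g,g)$ so that the inputs are at level 0 and every other gate reads only the previous level. Let the output be at level $h$, and put $\lambda_j=(2/\gamma)^{h-j}$.

The states are the gates and an absorbing sink with zero reward. The process starts at the output gate. There is an action $a_o$ requiring only $o$ for each resource $o$. There are also four actions that require nothing: *stop*, *left*, *right*, and *both*. An action pays 0 and leads to the sink, except in these cases:

- At the input gate for $o$, action $a_o$ pays $\lambda_0$ and leads to the sink.
- At a max gate, *left* and *right* pay 0. Each leads to the corresponding child with probability $1/2$, and otherwise to the sink.
- At a min gate of level $j$, *both* pays $-\lambda_j$ and leads to each child with probability $1/2$.

We have $(\gamma/2)\lambda_{j-1}=\lambda_j$, and $\min(g,g')=\max(0,g+g'-1)$ for bits $g,g'$. By induction, the optimal value of a gate $g$ at level $j$ is $\lambda_jg(W)$. Finally, $\lambda_h=1$.

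(b) Let $M=1+\max|r|/(1-\gamma)$. Run $\lceil\ln(10M)/(1-\gamma)\rceil$ rounds of value iteration from zero. All iterates and action values lie in $[-M,M]$, and the final error is at most $1/10$.

Each round consists of maxima, constants, and nonnegative linear combinations. To account for resources, replace each action value by its minimum with $2M\,[o\in W]-M$, over all $o$ that the action requires. An unavailable action then has value $-M$ and does not affect the maximum. The output is the average of the last iterate under $\alpha$. □

### A.2 Proof of Lemma 2

Let $A'=FA\Lambda$ and $\alpha'=F\alpha$. By linear programming, find a square matrix $H$ such that $\bar\alpha=H\alpha'\ge0$ and every column $(s,a)$ of $\bar A=HA'$ satisfies

$$\bar A_{s,(s,a)}\ge1,\qquad \bar A_{t,(s,a)}\le0\ \ (t\ne s),\qquad \sum_t\bar A_{t,(s,a)}\ge(1-\gamma')\bar A_{s,(s,a)}.$$

A large multiple of $F^{-1}$ is feasible, because each column of $A$ sums to $1-\gamma$ and $0<A_{s,(s,a)}\le1$.

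Choosing one column of $\bar A$ for each state gives a strictly diagonally dominant matrix. Hence $H$ is invertible, the new equations have the same solutions as the submitted ones, and $\bar\alpha\ne0$.

Divide each column, and its reward, by $\bar A_{s,(s,a)}$. The column now has 1 in row $s$ and entries $-q_t\le0$ elsewhere, with $\sum_tq_t\le\gamma'$. Define $p(t|s,a)=q_t/\gamma'$ for $t\neq s$, and send the remaining probability to a new sink with zero reward. Use the initial distribution $\bar\alpha/\|\bar\alpha\|_1$, and multiply all rewards by $\|\bar\alpha\|_1$.

These steps rescale variables by positive factors and preserve the objective. They therefore preserve the optimum for every set of available actions. □

### A.3 Proof of Theorem 1

Fix an assignment $\sigma$ to the $dk$ seed registers of $K$. For each register $x$ and value $y\in[m]$, we define a gate $C_\sigma[x=y]$.

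- For $x=x(0,\{i,j\})$, take the rule of the edge of $K$ between parts $i$ and $j$. The gate is the indicator of that rule's resource with premise values given by $\sigma$ and head value $y$.
- For rows $1,\dots,N$ in order, the gate is an OR over the resources of the relay rule for $x$ that have head value $y$. Each disjunct requires that the resource be present, and that $C_\sigma[x'=y']$ hold for each of its premise values $x'=y'$.

Let $\mathrm{Acc}_\sigma$ say that every rule has a resource in $W$ all of whose values $x=y$ satisfy $C_\sigma[x=y]$. The circuit accepts if $W$ is flexible or some $\mathrm{Acc}_\sigma$ holds. Flexibility is an OR of ANDs of pairs of resources.

The circuit is clearly correct on flexible bundles, so suppose $W$ is not flexible. By induction on the rows, for each $\sigma$ and $x$, at most one gate $C_\sigma[x=y]$ is true. If $\mathrm{Acc}_\sigma$ holds, the resources that witness it agree on every register. They therefore form a bundle $W_z\subseteq W$.

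Conversely, suppose $W_z\subseteq W$, and let $\sigma$ be the restriction of $z$ to the seeds of $K$. By induction, $C_\sigma[x=z(x)]$ holds for every $x$. Hence $\mathrm{Acc}_\sigma$ holds.

There are at most $N^3$ assignments $\sigma$, each using $O(kN^5)$ gates. The flexibility test uses $O(N^{10})$ gates. Lemma 1(a) now gives the bid. □

### A.4 Proof of Theorem 2

By Lemma 1(b), we may assume that we have a monotone program $\Pi$ of size at most $N^{c_1}$, where the integer $c_1$ depends only on $c$. Its output is above $1/2$ where $f_G=1$ and below $1/2$ where $f_G=0$. Set $D=250(c_1+1)$.

**Two random bundles.** Let $X=W_z$ for a uniformly random setting $z$. Then $f_G(X)=1$.

A *slot* is a rule together with values for its premises, so each slot has $m$ resources. Let $Y$ contain one uniformly random resource from each slot, independently. This bundle is never flexible. It contains a given $W_z$ with probability $1/m$ raised to the number of rules. There are $(N+1)\binom k2$ registers and more than $(N+1)\binom k2$ rules. A union bound over settings gives

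$$\Pr[f_G(Y)=1]\le1/m. \tag{4}$$

**Dense terms give clusters.** A *term* is a subset of some $W_z$. It has at most one resource for each rule. If its resources involve $\nu(T)$ registers, then

$$\Pr[T\subseteq X]=m^{-\nu(T)}. \tag{5}$$

Call $T$ *dense* if $\nu(T)<2|T|$. We claim that if $T$ is dense and $|T|\le2\ell$, then the endpoints of the edges whose rules occur in $T$ form a cluster.

Suppose $T$ has $h$ relay rules with heads in a given row. Their $h$ pairs cover at least $\sqrt{2h}$ elements of $[k]$. Their premises therefore include at least $\sqrt{2h}\,(k-1)/2$ registers of the previous row. This is at least $4h$, because $h\le k^2/50\le(k-1)^2/32$.

Summing over rows, $T$ has at most $\nu(T)/4<|T|/2$ relay rules. It thus has more than $|T|/2$ edge rules. If these edges have $q$ endpoints, then $qd\le\nu(T)<2|T|$. Hence $q<4\ell/d\le Dk$, and the average degree exceeds $|T|/q>d/2\ge k/(2D)$. This proves the claim.

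**Spread families.** We use the following form of the robust sunflower lemma (Alweiss, Lovett, Wu, & Zhang, 2021; Rao, 2020). It is Theorem 3 of Bell, Chueluecha, and Warnke (2021).

> There is an absolute constant $C$ with the following property. Let $w\ge2$, $0<\theta,\varepsilon\le1/2$, and $R\ge C\theta^{-1}\log(w/\varepsilon)$. Let $\mathcal P$ be a family of at least $R^w$ sets of size $w$, such that each nonempty set $U$ lies in at most $R^{w-|U|}$ of them. Include each element in a random set independently with probability $\theta$. Then this set contains a member of $\mathcal P$ with probability greater than $1-\varepsilon$.

Take $\theta=1/m$, $R=m^{3/2}$, and $\varepsilon=2^{-(\log N)^2}$. By (2), the condition on $R$ holds for all $w\le2\ell$. The conclusion also holds for $w=1$, since $(1-1/m)^R\le e^{-\sqrt m}<\varepsilon$.

When the members of $\mathcal P$ are terms, the conclusion remains true with $Y$ as the random set. To see this, switch from independent sampling to the sampling of $Y$ one slot at a time. Fix the outcomes in all other slots. A term uses at most one resource of the current slot. So either success is already certain, or it occurs exactly when the slot's outcome meets some fixed set of $j$ resources. The switch changes the probability of this from $1-(1-1/m)^j$ to $j/m$, which is no smaller.

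**The algorithm.** We process the gates in order. For each gate $g$ we build a family $\mathcal F_g$ of terms of size at most $\ell$, each carrying a rational *label*. A constant gate gets the empty term, labeled by the constant. The indicator of $o$ gets $\varnothing$ with label 0 and $\{o\}$ with label 1. None of these terms is dense.

Call a family *thin* if, for every set $U$ and every $h\ge|U|$, at most $R^{h-|U|}$ of its members of size $h$ contain $U$.

Consider a gate $g=\phi(g_1,g_2)$. Its *candidates* are the pairs $(T_1\cup T_2,\phi(\lambda_1,\lambda_2))$, where $T_i\in\mathcal F_{g_i}$ has label $\lambda_i$ and $T_1\cup T_2$ is a term. Start with $\mathcal F_g$ empty. Apply the following procedure to all candidates, in nonincreasing order of label.

**Insert**$(T,\lambda)$:

1. If $T\in\mathcal F_g$, do nothing.
2. Otherwise, if $\mathcal F_g\cup\{T\}$ is thin, add $T$ with label $\lambda$.
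3. Otherwise, choose an inclusion-maximal $U$ for which thinness of $\mathcal F_g\cup\{T\}$ fails, and call Insert$(U,\lambda)$.

The family $\mathcal F_g$ is always thin. Any failure in step 3 therefore has $h=|T|$ and $U\subseteq T$. Also $U\ne T$, since only one set of size $|T|$ contains $T$. So the recursion terminates. Because of the order of insertion, it ends with some subset of $T$ in $\mathcal F_g$ that has label at least $\lambda$.

Each execution of step 3 defines a *petal family*

$$\mathcal P=\{T'\setminus U:\ T'\in\mathcal F_g\cup\{T\},\ |T'|=|T|,\ T'\supseteq U\}.$$

It has more than $R^w$ members, each of size $w=|T|-|U|$. By the maximality of $U$, it satisfies the other hypothesis of the sunflower lemma. Hence $Y$ contains a member of $\mathcal P$ with probability at least $1-\varepsilon$.

After all candidates have been inserted, we check whether $\mathcal F_g$ contains a dense term. If it does, we output the corresponding cluster and stop. If not, we *discard* the members of size greater than $\ell$ and go on to the next gate.

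**Running time.** A thin family of terms of size at most $2\ell$ has at most $2R^{2\ell}=N^{O(D)}$ members. Each insertion makes at most $2\ell+1$ calls, and each call inspects at most $2^{2\ell}\le N$ subsets.

By induction, every label at a gate is an integer divided by the product of all denominators in the program up to that gate. Its magnitude is at most exponential in the size of the program. Labels therefore have polynomial length. The total time is $N^{O(D)}$.

**The algorithm finds a dense term.** Suppose it does not. The run does not depend on $X$ or $Y$, so we can analyze these bundles against the fixed families it produced.

First consider $X$. At each gate there are at most $R^h$ members of size $h$, and none is dense. By (5), $X$ contains one of them with probability at most $R^hm^{-2h}=m^{-h/2}$. By (2), the probability that $X$ contains any discarded term is at most

$$N^{c_1}\sum_{h>\ell}m^{-h/2}\le N^{c_1}m^{-\ell/2}\le1/N.$$

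The probability that it contains a nonempty member of the output family is at most $\sum_{h\ge1}m^{-h/2}=o(1)$. Fix an $X$ for which neither event occurs.

By induction, each $\mathcal F_g$ has a member $T\subseteq X$ with label at least $g(X)$. Indeed, the members for $g_1$ and $g_2$ give a candidate inside $X$ with a large enough label, because $\phi$ is nondecreasing. Insertion retains a subset of this candidate with no smaller label, and that subset is not discarded. At the output gate the member must be $\varnothing$. Its label $\lambda^*$ therefore satisfies

$$\lambda^*\ge\Pi(X)>1/2. \tag{6}$$

Now consider $Y$. There are $N^{O(D)}$ petal families, and $N^{O(D)}\varepsilon=o(1)$. By (4), we can fix a $Y$ with $f_G(Y)=0$ that contains a member of every petal family.

Call a pair $(T,\lambda)$ *sound* at $g$ if $T\subseteq Y$ implies $\lambda\le g(Y)$. We show by induction along the run that every pair it creates is sound. This is clear for constants and indicators. It holds for candidates because $\phi$ is nondecreasing.

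For step 3, suppose $U\subseteq Y$. Since $Y$ contains a petal, it contains some $T'\in\mathcal F_g\cup\{T\}$. That term is sound and has label at least $\lambda$. Hence $\lambda\le g(Y)$, and $(U,\lambda)$ is sound.

Applying soundness to the empty term at the output gives $\lambda^*\le\Pi(Y)<1/2$. This contradicts (6). □

### A.5 Proof of Theorem 3

Let $E$ be a private encryption, and put $L=(2N)^{c_0}$. Its outputs for this bound have size at most $(2N)^c$, for a constant $c$. Take $D$ from Theorem 2. This choice is not circular, because $c_0$ does not depend on $D$.

Let $\mathcal G$ be the set of $k$-partite graphs on $[N]$, with their partitions, that contain a $k$-clique. Then $|\mathcal G|\le2^{N^2}$. Fix a clique $K_G$ in each $G\in\mathcal G$.

For distinct $G,G'\in\mathcal G$, let $J$ be their disjoint union, with corresponding parts merged and the lexicographically smaller graph placed first. It has $2N$ vertices and more than $\binom k2$ edges. By Theorem 1, the bids $B(J,K_G)$ and $B(J,K_{G'})$ have size at most $L$ and the same valuation $f_J$.

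On an encryption of either bid, Theorem 2 returns a cluster of $J$. There are no edges between the two sides, so its intersection with at least one side is again a cluster. Let the extractor return that intersection, preferring the first side in a tie.

Write $\pi(G\to G')$ for the probability that the extractor, applied to $E(B(J,K_G),L)$, returns a cluster in $G'$. The test "the returned cluster lies in $G$" is a circuit of size polynomial in $L$. It accepts the two encryptions with probabilities $1-\pi(G\to G')$ and $\pi(G'\to G)$. By (1),

$$\pi(G\to G')+\pi(G'\to G)\ge1/L.$$

Say that $G$ *solves* $G'$ if $\pi(G\to G')\ge1/(2L)$. In every pair, at least one graph solves the other.

We now use the tournament argument of Ko (1983). In any nonempty subset of $\mathcal G$, some graph solves at least half of the others. Put that graph on a list, remove it and the graphs it solves, and repeat. The resulting list has at most $N^2+1$ members. Every graph in $\mathcal G$ is listed or is solved by a listed graph.

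Hardwire the list and its cliques. On an input $G'$ that is listed, return its stored clique. Otherwise, for each listed $G$, make $2LN^2$ independent trials of the following: encrypt $B(J,K_G)$ and run the extractor. No trial needs a clique of $G'$. The probability that no trial returns a cluster in $G'$ is at most $e^{-N^2}<1/|\mathcal G|$. Hence one choice of the random bits works for all inputs. The resulting circuit has polynomial size, with an exponent independent of $k$.

For a graph given without a partition, we use color coding (Alon, Yuster, & Zwick, 1995). A random partition into $k$ parts separates a fixed $k$-set with probability at least $e^{-k}\ge1/N$. Since $N^ke^{-N}<1$, some list of $N^2$ partitions separates every $k$-set. Try each partition, deleting the edges inside parts, and keep an output that is verified to be a cluster. A cluster of a subgraph is a cluster of the original graph.

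For monotone circuits, use the circuits from Theorem 1 in place of the bids. □

### A.6 Proof of Corollary 1

(1) For $k<2D$, use exhaustive search. Otherwise, find a cluster, and let $q$ be its size. Note that $q>k/(2D)$.

If $q\le k$, the cluster already spans at least $k^2/(8D^2)$ edges, and we add arbitrary vertices. If $q>k$, its edge density is at least $1/(2D^2)$. Repeatedly delete a vertex of minimum degree until $k$ remain. This never lowers the density.

(2) Take the largest admissible $k$. The planted graph has a $k$-clique, so the circuit finds a cluster, which we can verify. In $G(N,p)$, the expected number of clusters is at most

$$\sum_{q=1}^{Dk}N^q\,2^{q^2}\,p^{qk/(4D)}.$$

This is $o(1)$, because $k(\log N)^{0.6}=\omega(\log N)$.

(3) We use a randomized graph product, following Manurangsi et al. (2021). Put

$$t=\lceil(\log n)^{1/3}\log\log n\rceil,\qquad N=\lceil n^{(1-\beta/2)t}\rceil,$$

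and let $k$ be the largest admissible value. Then $k=\Theta((\log n)^{2/3})$ and $kt^2=\omega(\log N)$.

Sample $N$ independent uniform tuples from $[n]^t$. Join two tuples if their entries together form a clique in the input graph. In the planted case, the expected number of tuples inside the planted clique is at least $n^{\beta t/2}$. So the new graph has a $k$-clique with probability $1-o(1)$, and the circuit then finds a cluster.

It remains to exclude clusters when the input is $G(n,1/2)$. For $1\le q\le Dk$, the probability that some $q$ tuples have at most $\beta qt/4$ distinct entries is at most

$$N^q\,n^{\beta qt/4}\,(qt/n)^{qt}\le(2qt\,n^{-\beta/4})^{qt}.$$

These bounds sum to $o(1)$. Fix tuples for which none of these events occurs.

A cluster contains a subgraph of minimum degree at least $k/(4D)$ on some $q\le Dk$ tuples. Those tuples have more than $\beta qt/4$ distinct entries. Each entry must be adjacent to all other entries of the neighboring tuples, and there are at least $\beta kt/(16D)-1$ of these. Such a subgraph therefore requires $\Omega(qkt^2)$ specified edges of the input graph.

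There are at most $N^q2^{q^2}=2^{o(qkt^2)}$ choices of the subgraph. By a union bound, with probability $1-o(1)$ there is no cluster. By averaging, the tuples can be fixed in the circuit. Its size is $N^{O(1)}=n^{O(t)}$. □

### A.7 Proof of Observation 1

Linear programming computes $v_B(W)$ in polynomial time. Build a Boolean circuit that outputs this value in lowest terms as $I/Q$, with $I$ in two's complement and $Q=\sum_i2^iq_i>0$. Pad the circuit and its output to lengths that depend only on $L$ and $|\mathcal O|$. Bids with the same valuation now give equivalent circuits of the same size.

Obfuscate the circuit, and write the result with NOT and AND gates. Introduce a continuous variable for each gate. Encode negation by $w=1-u$. Encode conjunction by

$$w\ge0,\qquad w\le u,\qquad w\le u',\qquad w\ge u+u'-1.$$

When $\delta$ is binary, these constraints force every gate to its Boolean value.

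Let $M$ be a bound on $|v_B|$ that depends only on $L$ and has polynomial length. Add continuous variables $v$ and $y_i$, with

$$|y_i|\le Mq_i,\qquad |y_i-v|\le M(1-q_i),\qquad \sum_i2^iy_i=I.$$

These constraints are linear in the gate variables, $v$, and the $y_i$. They force $y_i=q_iv$, and hence $v=I/Q$. The whole system is computed from the obfuscated circuit and $L$, so it inherits indistinguishability. □
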